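\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Characterization of the Cost of a Convex Set in the Variation Spaces of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the variation norm of a shallow neural network must be in order to approximate the indicator function of an arbitrary convex body $K\subset\R^d$. For the ReLU$^k$ activation with $k\geq1$, the minimum of the squared $L^2$ error plus $\lambda$ times the norm is comparable, uniformly in $K$ and $\lambda$, to the volume of the set of $x\in K$ where $|K\cap(2x-K)|\dist(x,\partial K)^k\leq\lambda$. The same formula holds for the spectral Barron spaces of positive order, and up to one logarithm for the Heaviside activation. The norm needed to represent $K$ outside of a margin is a weighted volume in the Hilbert geometry of $K$. The method also determines the distribution function of the Fourier transform of every convex body, up to constants depending only on $d$.
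\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded open set and let $\D$ be a bounded subset of $L^2(\Omega)$, called a dictionary. The variation norm $\|\cdot\|_\D$ has as its unit ball the $L^2(\Omega)$-closure of
\[
\Big\{\sum_{j=1}^na_jh_j:~n\in\mathbb N,~h_j\in\D,~\sum_{j=1}^n|a_j|\leq1\Big\},
\]
and the functions of finite norm form the variation space $\mathcal K(\D)$. Two families of dictionaries are central to the theory of shallow networks:
\[
\PP_k=\{\sigma_k(\omega\cdot x+b):~\omega\in S^{d-1},~|b|\leq b_0\},\qquad
\F_s=\{\br{\xi}^{-s}e^{i\xi\cdot x}:~\xi\in\R^d\}.
\]
Here $\sigma_k(t)=\max(0,t)^k$, $\sigma_0$ is the Heaviside function, $b_0>\sup_\Omega|x|$, $s\geq0$ and $\br\xi=1+|\xi|$. Coefficients are real for $\PP_k$ and complex for $\F_s$. To treat both families at once, we set $s=k$ when $\D=\PP_k$.

Siegel and Xu \cite{SX} identified these spaces with the Barron space \cite{EMW}, the Radon BV spaces \cite{OWSS,PN} and the spectral Barron spaces \cite{Barron93}. In one dimension they obtained a formula for the $\PP_k$ norm in terms of the function itself. In higher dimensions their descriptions involve an infimum over all extensions to $\R^d$, and they leave open how useful the spaces are for concrete problems. To answer this for a given target, one has to know what norm is needed to approximate it to a given accuracy.

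We solve this problem for the basic targets of classification, the indicator functions of convex bodies. The quantity we study is the regularized error
\begin{equation}\label{E-def}
E_\D(K,\lambda)=\inf_f\big\{\|\one_K-f\|^2_{L^2(\Omega)}+\lambda\|f\|_\D\big\},\qquad\lambda>0.
\end{equation}
For $\D=\PP_1$ this is, apart from the treatment of the affine part, the best loss attainable by ReLU networks of unlimited width under weight decay \cite{OWSS,SX}. It carries the same information as the $K$-functional of the pair $(L^2,\mathcal K(\D))$, which controls greedy approximation and learning \cite{BCDD}.

The approximation of sets by combinations of half-spaces goes back to Barron \cite{Barron92} and Cheang and Barron \cite{CB}. Indicators of balls give a standard depth separation \cite{SS}, and curved singularities are excluded from the Barron space \cite{EW}. General quantitative results compare variation norms with Sobolev and Besov norms \cite{MSX,LW}. For instance, the embedding $H^{(d+2k+1)/2}\subset\mathcal K(\PP_k)$ of \cite{MSX}, applied to a mollification of $\one_K$, gives error $\epsilon$ with norm $O(\epsilon^{-(d+2k)})$. Such smoothness exponents are the same for all convex bodies, so they cannot tell a cube from a ball.

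We show that the answer is governed by two functions on $K$,
\[
u(x)=|K\cap(2x-K)|,\qquad\delta(x)=\dist(x,\partial K),
\]
where $|\cdot|$ denotes volume. The set $K\cap(2x-K)$ is the Macbeath region of $x$ \cite{Macbeath,ELR}. Define
\begin{equation}\label{W-def}
W_s(\lambda)=|\{x\in K:~u(x)\delta(x)^s\leq\lambda\}|.
\end{equation}
Our main result (Theorem \ref{main}) is that
\begin{equation}\label{intro-main}
E_{\PP_k}(K,\lambda)\eqsim W_k(\lambda)\quad(k\geq1),\qquad E_{\F_s}(K,\lambda)\eqsim W_s(\lambda)\quad(s>0).
\end{equation}
This holds for all $\lambda>0$ and all convex bodies in a fixed compact subset of $\Omega$, with constants independent of $K$ and $\lambda$. No smoothness, curvature or thickness is assumed, and no extension appears on the right. We also give a sharp formula for $\F_0$. For $\PP_0$ our two bounds differ by at most one logarithm.

It follows from \eqref{intro-main} that the minimizer in \eqref{E-def} has squared error $\eqsim W_s(\lambda)$ and norm $\eqsim W_s(\lambda)/\lambda$ for small $\lambda$. The $\PP_k$ norm needed for error $\epsilon$ ranges from $\epsilon^{-2k}$ for polytopes to $\epsilon^{-(d+2k-1)}$ for curved bodies, and the latter is the exact worst case. Moreover, although neither of the spaces $\mathcal K(\PP_k)$ and $\mathcal K(\F_k)$ contains the other, they assign comparable costs to every convex set.

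Next, we consider nonnegative functions which vanish outside $K$ and are at least $1$ where $\delta\geq\epsilon$. For all of our dictionaries except $\PP_0$, the least norm of such a function is comparable to
\[
\int_{\{\delta\geq\epsilon\}}\frac{dx}{u(x)\delta(x)^s}
\]
(Theorem \ref{margin}). Its growth exponent is $s$ plus half the volume entropy of the Hilbert geometry of $K$. This differs from the margin problem of \cite{EWclass}, where only an inequality is imposed on each class.

Finally, the method applies to a classical question of harmonic analysis. For every convex body and $0<t\leq\gamma_d|K|$ we prove (Theorem \ref{fourier}) that
\begin{equation}\label{intro-fourier}
|\{\xi:~|\widehat{\one_K}(\xi)|>t\}|\eqsim t^{-2}W_0(t),
\end{equation}
with constants depending only on $d$. By B\'ar\'any and Larman \cite{BL}, if $|K|=1$ and $n$ is large, then $W_0(1/n)$ is comparable to the volume outside the floating body of parameter $1/n$, and to the expected volume missed by the convex hull of $n$ uniform random points of $K$.

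The decay of $\widehat{\one_K}$ is well understood for smooth bodies \cite{Herz,BNW} and polytopes \cite{BCT}, and its spherical $L^2$ averages are understood in general \cite{Pod,BHI}. In the plane, caps bound the transform from above \cite{Pod}, bound its averages over dilations from below \cite{BT}, and govern the $L^1$ behavior of Riesz means \cite{SZ}. For $d\geq3$ the pointwise bound by caps is false, as a double cone shows. To our knowledge, neither \eqref{intro-main} nor \eqref{intro-fourier} was known for general convex bodies.

Several ingredients of the proofs are borrowed. Covering by Macbeath regions is due to \cite{ELR,BL}, and the weight $u$ has been used for Paley--Wiener spaces of convex domains in \cite{BP}. Changing variables by the gradient of the logarithmic Laplace transform is the technique of Klartag \cite{Klartag}. The concentration of the spectrum of a localized neuron near a line was used for lower bounds by Eldan and Shamir \cite{ES}. We connect these through the Poisson--Jensen inequality, which bounds the Laplace transform by the Fourier transform along each ray.

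Sections \ref{sec-macbeath} and \ref{sec-laplace} develop the geometry in the space and frequency variables, respectively. Section \ref{sec-main} proves \eqref{intro-main}, Section \ref{sec-margin} treats margins, and Section \ref{sec-fourier} proves \eqref{intro-fourier}. We close with the questions that remain open.

\section{Basic Properties of the Macbeath Regions}\label{sec-macbeath}

A convex body is a compact convex set with nonempty interior, $B$ is the closed Euclidean unit ball, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. In Lemma \ref{partition} and in Sections \ref{sec-laplace} and \ref{sec-fourier}, implied constants depend only on $d$ and $s$. Elsewhere they may also depend on $\Omega$, on $\D$, and on a fixed compact set $\Omega_0\subset\Omega$ containing $K$.

For $x\in\inte K$, let $\|\cdot\|_x$ be the norm with unit ball $B_x=(K-x)\cap(x-K)$. Then $u(x)=|B_x|$, and $\delta(x)$ is the largest $r$ with $rB\subset B_x$. These norms vary slowly:
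\begin{equation}\label{slow}
\|y-x\|_x\leq t<1\quad\Longrightarrow\quad(1-t)B_x\subset B_y\subset(1+t)B_x.
\end{equation}
The first inclusion is the triangle inequality. For the second, if $v\in B_y$, then $x\pm v/(1+t)$ is a convex combination of the points $y\pm v$ and $x-(y-x)/t$ of $K$. The usual Whitney construction therefore gives a partition of unity.

\begin{lemma}\label{partition}
There are points $x_j\in\inte K$ with the following properties, where $B_j=B_{x_j}$, $M_j=x_j+\frac12B_j$, $u_j=u(x_j)$ and $\delta_j=\delta(x_j)$.
\begin{itemize}
\item The sets $M_j$ cover $\inte K$ with multiplicity at most $90^d$. On $M_j$ we have $u\eqsim u_j$ and $\delta_j/2\leq\delta\leq3\delta_j/2$.
\item There are smooth $\phi_j\geq0$ supported in $M_j$ with $\sum_j\phi_j=1$ on $\inte K$.
\item There are linear maps $T_j$ with $|\det T_j|\eqsim u_j$ and $\|T_j^{-1}\|\leq1/\delta_j$ such that $\Phi_j(y)=\phi_j(x_j+T_jy)$ is supported in $B$ and $|\partial^\alpha\Phi_j|\leq C(d,\alpha)$ for every $\alpha$.
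\end{itemize}
\end{lemma}
\begin{proof}
Choose a maximal family for which the sets $x_j+\frac1{10}B_j$ are disjoint. For $x\in\inte K$, the set $x+\frac1{10}B_x$ meets one of them. Then \eqref{slow} gives $B_x\subset\frac{11}9B_j$, so that $x\in x_j+\frac14B_j$.

If $M_j$ meets $x+\frac12B_x$, then $\frac13B_x\subset B_j\subset3B_x$. Hence $x_j+\frac1{10}B_j$ lies in $x+3B_x$ and has volume at least $30^{-d}u(x)$. There are at most $90^d$ such indices. Together with \eqref{slow}, this proves the first statement.

By John's theorem there is $T_j$ with $d^{-1/2}T_jB\subset B_j\subset T_jB$. This gives the bounds on $T_j$. Mollifying the indicator of $x_j+\frac38B_j$ in the variable $y=T_j^{-1}(x-x_j)$, we obtain $\psi_j\geq0$ supported in $M_j$, equal to $1$ on $x_j+\frac14B_j$, with uniformly bounded derivatives in $y$. Put $\phi_j=\psi_j/\sum_i\psi_i$. The denominator is at least $1$, and $\|T_i^{-1}T_j\|\lesssim1$ whenever $M_i$ meets $M_j$. The derivative bounds follow.
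\end{proof}

\begin{lemma}\label{concave}
If $g\geq0$ is continuous and concave on $K$, $0<\tau\leq\max g$ and $0<t\leq1$, then $|\{g\leq t\tau\}|\leq d\,t\,|\{g\leq\tau\}|$. In particular, with $\lambda_K=\max_Ku\delta^s$,
\begin{equation}\label{reverse}
W_s(\lambda/T)\leq d\,T^{-1/(d+s)}W_s(\lambda)\qquad(T\geq1,~\lambda\leq\lambda_K).
\end{equation}
\end{lemma}
\begin{proof}
Use polar coordinates at a maximum point of $g$. On a ray $[0,R]$ in $K$, the set $\{g\leq\tau\}$ is empty or an interval $[R-a,R]$. In the latter case concavity gives $\{g\leq t\tau\}\subset[R-ta,R]$. Now integrate the inequality
\[
R^d-(R-ta)^d\leq dR^{d-1}ta\leq d\,t\,(R^d-(R-a)^d)
\]
over the directions. The function $u^{1/d}$ is concave by the Brunn--Minkowski inequality, and $\delta$ is concave. Hence so is their weighted geometric mean $(u\delta^s)^{1/(d+s)}$, which gives \eqref{reverse}.
\end{proof}

The norm of each piece of the partition can be bounded in terms of its thickness alone, however elongated it is.

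\begin{lemma}\label{bump}
If $K\subset\Omega$, then $\|\phi_j\|_\D\lesssim\delta_j^{-s}$ for $\D=\F_s$ with $s\geq0$ and for $\D=\PP_k$ with $s=k\geq0$.
\end{lemma}
\begin{proof}
The unit ball of $\mathcal K(\D)$ is closed and convex, so the triangle inequality for $\|\cdot\|_\D$ extends to Bochner integrals. Fourier inversion for $\Phi_j$ and the bound $\delta_j\leq\diam\Omega$ give
\[
\|\phi_j\|_{\F_s}\lesssim\int|\hat\Phi_j(\eta)|(1+|\eta|/\delta_j)^sd\eta\lesssim\delta_j^{-s}.
\]

For $\PP_k$ we write the inversion formula in polar coordinates:
\[
\Phi_j(y)=\int_{S^{d-1}}g_\theta(\theta\cdot y)d\theta,\qquad g_\theta(t)=\frac1{2(2\pi)^d}\int_\R|r|^{d-1}\hat\Phi_j(r\theta)e^{irt}dr.
\]
The function $r^{k+1}|r|^{d-1}\hat\Phi_j(r\theta)$ and its weak derivatives up to order $d+k\geq k+2$ are bounded in $L^1(\R)$. Thus $|g_\theta^{(k+1)}(t)|\lesssim\br t^{-k-2}$. Since $g_\theta$ and its derivatives vanish at infinity, repeated integration yields
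\begin{equation}\label{bump-rep}
\phi_j(x)=\frac1{k!}\int_{S^{d-1}}\int_\R g_\theta^{(k+1)}(b)\,\sigma_k\big(\theta\cdot T_j^{-1}(x-x_j)-b\big)\,db\,d\theta.
\end{equation}
For $w\neq0$ we have $\|\sigma_k(w\cdot x+\beta)\|_{\PP_k}\lesssim(|w|+|\beta|)^k$. Indeed, if $|\beta|\leq b_0|w|$, this function is $|w|^k$ times an element of $\PP_k$. Otherwise it equals $0$ or $(w\cdot x+\beta)^k$ on $\Omega$, and $\mathcal K(\PP_k)$ contains the finite dimensional space of polynomials of degree at most $k$ \cite[Section 3]{SX}. The neuron in \eqref{bump-rep} therefore has norm $\lesssim\delta_j^{-k}\br b^k$, and integration in $b$ and $\theta$ finishes the proof.
\end{proof}

\section{The Laplace Transform of $K$ and its Relationship with the Macbeath Regions}\label{sec-laplace}

Let $h(\xi)=\max_{x\in K}\xi\cdot x$. For an integrable function $g$ vanishing outside $K$, set
\[
Lg(\xi)=\int_Kg(x)e^{\xi\cdot x-h(\xi)}dx,\qquad\ell=L\one_K.
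\]
The purpose of this section is to express $W_s$ in terms of $\ell$.

\begin{lemma}\label{elementary}
For each $\xi$, the function $\ell(r\xi)$ is nonincreasing and $r^d\ell(r\xi)$ is nondecreasing in $r>0$. Moreover,
\begin{equation}\label{caps}
\ell(\xi)\eqsim|\{x\in K:h(\xi)-\xi\cdot x\leq1\}|,\qquad\ell(\xi+\eta)\lesssim(1+|\eta|\diam K)^d\,\ell(\xi).
\end{equation}
\end{lemma}
\begin{proof}
Translate $K$ so that $\xi\cdot x$ is maximal at $0$. Then $\ell(r\xi)=\int_Ke^{r\xi\cdot x}dx$ and $r^d\ell(r\xi)=\int_{rK}e^{\xi\cdot x}dx$, which gives the monotonicity.

Let $V(\xi,t)=|\{x\in K:h(\xi)-\xi\cdot x\leq t\}|$. Dilation about $0$ shows that $V(\xi,t)\leq t^dV(\xi,1)$ for $t\geq1$. Since $\ell(\xi)=\int_0^\infty e^{-t}V(\xi,t)dt$, the first part of \eqref{caps} follows. For the second, write $h(\xi)-\xi\cdot x=\max_{y\in K}\xi\cdot(y-x)$ to see that $V(\xi+\eta,1)\leq V(\xi,1+|\eta|\diam K)$.
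\end{proof}

Let $x_\xi$ and $\Sigma_\xi$ be the mean and covariance of the probability density $p_\xi(x)=\one_K(x)e^{\xi\cdot x-h(\xi)}/\ell(\xi)$. We need the following standard fact \cite[Theorem 5.14]{LV}. A log-concave probability density $q$ on $\R^d$ with mean zero and identity covariance is positive on $\frac19B$, and $q(0)\eqsim\sup q\eqsim1$.

\begin{lemma}\label{transport}
The map $\xi\mapsto x_\xi$ is a diffeomorphism from $\R^d$ onto $\inte K$ with derivative $\Sigma_\xi$. For $x=x_\xi$ and $e\in\R^d$,
\[
\det\Sigma_\xi\eqsim\ell(\xi)^2,\qquad u(x)\eqsim\ell(\xi),\qquad\delta(x)|\xi|\lesssim1,\qquad e\cdot\Sigma_\xi^{-1}e\geq\|e\|_x^2/81.
\]
\end{lemma}
\begin{proof}
The function $\Lambda(\xi)=\log\int_Ke^{\xi\cdot y}dy$ has gradient $x_\xi$ and positive definite Hessian $\Sigma_\xi$. So its gradient is an injective local diffeomorphism into $\inte K$. It is onto because, for $x\in\inte K$, the function $\Lambda(\xi)-\xi\cdot x$ tends to infinity with $|\xi|$ and hence has a minimum.

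Apply the fact above to $q(y)=(\det\Sigma_\xi)^{1/2}p_\xi(x+\Sigma_\xi^{1/2}y)$. Since $\sup p_\xi=1/\ell(\xi)$, we get the determinant estimate. Since $q(0)/\sup q=e^{\xi\cdot x-h(\xi)}$, we get
\[
\delta(x)|\xi|\leq h(\xi)-\xi\cdot x\lesssim1.
\]
Positivity of $q$ on $\frac19B$ gives $\frac19\Sigma_\xi^{1/2}B\subset B_x$. This proves the last inequality of the lemma, and also $u(x)\gtrsim\ell(\xi)$. Finally, Jensen's inequality on the symmetric set $x+B_x$ gives $\ell(\xi)\geq u(x)e^{\xi\cdot x-h(\xi)}\gtrsim u(x)$.
\end{proof}

We write $\xi(x)$ for the inverse map. Under this change of variables,
\begin{equation}\label{jacobian}
dx\eqsim\ell(\xi)^2d\xi.
\end{equation}
The inequality $\delta(x)|\xi(x)|\lesssim1$ cannot be reversed everywhere, but it can be reversed on a fixed fraction of each Macbeath region.

\begin{lemma}\label{good}
Each $M_j$ contains a set $G_j$ with $|G_j|\gtrsim u_j$ on which $|\xi(x)|\eqsim1/\delta_j$ and $\ell(\xi(x))\eqsim u_j$.
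\end{lemma}
\begin{proof}
Let $G_j=\{x\in M_j:|\xi(x)|\geq1/(1600\delta_j)\}$. By Lemma \ref{transport}, only the volume bound needs proof. Take a Euclidean unit vector $e$ with $\|e\|_{x_j}=1/\delta_j$. If $y\in x_j+\frac14B_j$, the segment from $y$ to $y'=y+\delta_je/4$ lies in $M_j$. On it, \eqref{slow} and Lemma \ref{transport} give
\[
\partial_e\big(e\cdot\xi(x)\big)=e\cdot\Sigma_{\xi(x)}^{-1}e\geq\frac1{81}\Big(\frac2{3\delta_j}\Big)^2\geq\frac1{200\delta_j^2}.
\]
Thus $|\xi(y')-\xi(y)|\geq1/(800\delta_j)$, and one of $y,y'$ belongs to $G_j$. It follows that $2|G_j|\geq4^{-d}u_j$.
\end{proof}

\begin{proposition}\label{WU}
For $s\geq0$ let
\[
U_s(\lambda)=\int_{\{\ell(\xi)\leq\lambda|\xi|^s\}}\ell(\xi)^2d\xi.
\]
Then $W_s(\lambda)\eqsim U_s(\lambda)$ for all $\lambda>0$, and
\begin{equation}\label{doubling}
W_s(T\lambda)\lesssim T^{d/(d+s)}W_s(\lambda)\qquad(T\geq1).
\end{equation}
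\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{U-doubling}
U_s(T\lambda)\leq3T^{d/(d+s)}U_s(\lambda).
\end{equation}
This is trivial if $s=0$ and $\lambda\geq|K|$. Otherwise, for each $\theta\in S^{d-1}$ there is $r_0>0$ such that $\ell(r\theta)\leq\lambda r^s$ exactly when $r\geq r_0$. Put $a=\ell(r_0\theta)=\lambda r_0^s$. By Lemma \ref{elementary}, the contribution of this ray to $U_s(\lambda)$ is at least
\[
\int_{r_0}^\infty a^2(r_0/r)^{2d}r^{d-1}dr=a^2r_0^d/d.
\]
If $r=tr_0$ with $t<1$ contributes to $U_s(T\lambda)$, then $\ell(r\theta)\leq a\min(Tt^s,t^{-d})$. So the additional contribution is at most
\[
a^2r_0^d\int_0^1\min(Tt^s,t^{-d})^2t^{d-1}dt\leq2T^{d/(d+s)}a^2r_0^d/d,
\]
as one sees by splitting at $t=T^{-1/(d+s)}$. This proves \eqref{U-doubling}.

By Lemma \ref{transport} and \eqref{jacobian}, $U_s(\lambda)\lesssim W_s(C\lambda)$. Conversely, if $M_j$ meets $\{u\delta^s\leq\lambda\}$, then $\ell(\xi(x))\leq C\lambda|\xi(x)|^s$ on $G_j$. Summing over these $j$ and using the bounded multiplicity, we find
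\[
W_s(\lambda)\leq\sum_j|M_j|\lesssim\Big|\bigcup_jG_j\Big|\lesssim U_s(C\lambda).
\]
Both assertions now follow from \eqref{U-doubling}.
\end{proof}

\section{Characterization of the Regularized Error}\label{sec-main}

Along with $W_s$ we use
\begin{equation}\label{I-def}
I_s(\lambda)=\int_K\min\Big(1,\frac\lambda{u(x)\delta(x)^s}\Big)dx=\int_1^\infty W_s(T\lambda)\frac{dT}{T^2}.
\end{equation}
By \eqref{doubling}, and since $u\leq|K|$,
\begin{equation}\label{IW}
I_s(\lambda)\eqsim W_s(\lambda)\quad(s>0),\qquad W_0(\lambda)\leq I_0(\lambda)\lesssim W_0(\lambda)\log\big(2+|K|/\lambda\big).
\end{equation}

\begin{theorem}\label{main}
Let $\Omega_0\subset\Omega$ be compact. For every convex body $K\subset\Omega_0$ and every $\lambda>0$,
\[
E_{\PP_k}(K,\lambda)\eqsim W_k(\lambda)\quad(k\geq1),\qquad E_{\F_s}(K,\lambda)\eqsim W_s(\lambda)\quad(s>0).
\]
For the dictionaries of order zero,
\[
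E_{\F_0}(K,\lambda)\eqsim I_0(\lambda),\qquad W_0(\lambda)\lesssim E_{\PP_0}(K,\lambda)\lesssim I_0(\lambda).
\]
The implied constants are independent of $K$ and $\lambda$.
\end{theorem}

The lower bounds require two lemmas about weights. Call a continuous $m:\R^d\to(0,\infty)$ \emph{moderate} if, for some $A$ and $a$,
\[
m(\xi+\eta)\leq A\br\eta^am(\xi),\qquad m(r\xi)\leq A\max(r,1/r)^am(\xi)\quad(r>0).
\]
Products, real powers and minima of moderate weights are moderate, and multiplication by a positive number does not change $A$ or $a$. The weights $\ell$ (by Lemma \ref{elementary}) and $1+\epsilon|\xi|$, $0<\epsilon\leq1$, are moderate uniformly in $K\subset\Omega$ and $\epsilon$. All weights below are built from these, so we suppress the dependence on $A$ and $a$.

\begin{lemma}\label{jensen}
Let $g$ be real, integrable and zero outside $K$. Let $p,n>0$ and $w(r)=\min(r,1/r)^n$. Then
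\begin{equation}\label{PJ}
|Lg(\xi)|^p\leq C_n\int_0^\infty|\hat g(r\xi)|^pw(r)dr.
\end{equation}
Consequently, $\int|Lg|\,m\,d\xi\lesssim\int|\hat g|\,m\,d\xi$ for every moderate $m$.
\end{lemma}
\begin{proof}
Since $h(\xi)-\xi\cdot x\geq0$ on $K$, the entire function
\[
F(z)=\int_Kg(x)e^{iz(h(\xi)-\xi\cdot x)}dx
\]
is bounded in the upper half-plane. We have $F(i)=Lg(\xi)$ and $|F(\pm r)|=|\hat g(r\xi)|$. The Poisson--Jensen inequality for bounded analytic functions \cite[Chapter II]{Garnett} gives
\[
\log|F(i)|\leq\int_0^\infty\log|F(r)|\,d\nu(r),\qquad d\nu=\frac{2\,dr}{\pi(1+r^2)}.
\]
Multiply by $p$, add the finite number $\int\log w\,d\nu$ to both sides, and exponentiate. Jensen's inequality for the probability measure $\nu$ then gives \eqref{PJ}. For the last statement take $p=1$ and $n=a+d+2$, integrate against $m$, and substitute $\eta=r\xi$.
\end{proof}

Fix $\chi\in C_c^\infty(\Omega)$ with $0\leq\chi\leq1$ and $\chi=1$ on $\Omega_0$, and put
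\[
[m]_{\F_s}=\sup_\xi\frac{m(\xi)}{\br\xi^s},\qquad[m]_{\PP_k}=\sup_{\theta\in S^{d-1}}\int_0^\infty\frac{m(r\theta)}{\br r^{k+1}}dr.
\]

\begin{lemma}\label{tubes}
If $m\in L^2(\R^d)$ is moderate, then $\int|\widehat{\chi f}|\,m\,d\xi\lesssim[m]_\D\|f\|_\D$ for $f\in\mathcal K(\D)$.
\end{lemma}
\begin{proof}
The left side is a continuous seminorm on $L^2(\Omega)$, so it suffices to consider $f\in\D$. For $f=\br\zeta^{-s}e^{i\zeta\cdot x}$ it equals $\br\zeta^{-s}\int|\hat\chi(\xi-\zeta)|m(\xi)d\xi\lesssim\br\zeta^{-s}m(\zeta)$.

Let $f=\sigma_k(\omega\cdot x+b)$ and write $\xi=r\omega+\eta$ with $\eta\perp\omega$. Then
\[
\widehat{\chi f}(\xi)=\int_\R e^{-irt}\sigma_k(t+b)\tilde\chi(t,\eta)dt,
\]
where $\tilde\chi$ is the Fourier transform of $\chi$ in the variables orthogonal to $\omega$. The function $\sigma_k(t+b)\tilde\chi(t,\eta)$ and its first $k+1$ distributional derivatives in $t$ are measures of mass $O(\br\eta^{-n})$, for every $n$. Hence $|\widehat{\chi f}(\xi)|\lesssim\br r^{-k-1}\br\eta^{-n}$. Take $n=a+d$, use $m(\xi)\lesssim\br\eta^am(r\omega)$, and integrate first in $\eta$.
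\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bounds, let $f$ be the sum of the $\phi_j$ with $u_j\delta_j^s>\lambda$. This sum is finite because $\sum_ju_j\lesssim|K|$. Almost everywhere, $\one_K-f$ takes values in $[0,1]$ and vanishes outside the remaining $M_j$. Lemmas \ref{partition} and \ref{bump} give
\[
\|\one_K-f\|_{L^2(\Omega)}^2+\lambda\|f\|_\D\lesssim\sum_j\min(u_j,\lambda\delta_j^{-s})\lesssim I_s(\lambda).
\]
In view of \eqref{IW}, this proves all of the upper bounds.

For the lower bounds, let $m\leq\ell$ be moderate and let $f\in\mathcal K(\D)$. By \eqref{jacobian}, $\|m\|_{L^2}^2\leq\int\ell m\lesssim|K|<\infty$. Since $\one_K=\chi(\one_K-f)+\chi f$, Lemma \ref{jensen}, Plancherel's theorem and Lemma \ref{tubes} give
\[
\int\ell m\lesssim\int|\widehat{\one_K}|\,m\lesssim\|\one_K-f\|_{L^2(\Omega)}\Big(\int\ell m\Big)^{1/2}+[m]_\D\|f\|_\D.
\]
Absorbing the square root, we conclude that
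\begin{equation}\label{certificate}
m\leq\ell,\quad[m]_\D\lesssim\lambda\qquad\Longrightarrow\qquad E_\D(K,\lambda)\gtrsim\int\ell m\,d\xi.
\end{equation}

For $\D=\F_s$, take $m=\min(\ell,\lambda\br\xi^s)$. By Proposition \ref{WU} and \eqref{I-def},
\[
\int\ell m\geq\int\ell^2\min\big(1,\lambda|\xi|^s/\ell\big)d\xi=\int_1^\infty U_s(T\lambda)\frac{dT}{T^2}\eqsim I_s(\lambda).
\]

For $\D=\PP_k$, take $m=\min(\ell,\lambda^2\br\xi^{2k}/\ell)$. This equals $\ell$ wherever $\ell\leq\lambda|\xi|^k$, so $\int\ell m\geq U_k(\lambda)\eqsim W_k(\lambda)$. It remains to show that $[m]_{\PP_k}\lesssim\lambda$. Fix $\theta$ and put $y(r)=\ell(r\theta)/(\lambda\br r^k)$. Then
\begin{equation}\label{ray}
\int_0^\infty\frac{m(r\theta)}{\br r^{k+1}}dr=\lambda\int_0^\infty\min\big(y(r),1/y(r)\big)\frac{dr}{\br r}.
\end{equation}
If $k\geq1$, the monotonicity of $\ell$ gives
\begin{equation}\label{decay}
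\br{r'}y(r')\lesssim\br ry(r)\qquad(r'\geq r\geq0).
\end{equation}
Let $r_0\geq0$ be the first point at which $y\leq1$. Then $y(r)\lesssim\br{r_0}/\br r$ for $r\geq r_0$. If $r_0>0$, then $y(r_0)=1$, so $1/y(r)\lesssim\br r/\br{r_0}$ for $r\leq r_0$. Therefore \eqref{ray} is $O(\lambda)$.

For $k=0$ we must normalize $K$ to obtain \eqref{decay}. The dictionary $\PP_0$ consists of the restrictions of all indicators of half-spaces. So if we apply an invertible affine map to $K$ and $\Omega$ and multiply $\lambda$ by its volume factor, both $E_{\PP_0}$ and $W_0$ are multiplied by that factor. There is $\rho\in(0,1)$, depending only on $\Omega$ and $\Omega_0$, such that $\Omega$ contains the dilate of $K$ by $1+\rho$ about any point of $K$. By John's theorem we may thus assume $B\subset K\subset dB$ and $K+\rho B\subset\Omega$. We replace $\Omega$ by $\inte(K+\rho B)$, which can only decrease $E_{\PP_0}$.

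The argument for \eqref{certificate} now applies with a cutoff $\chi$ which equals $1$ on $K$ and has derivatives bounded in terms of $d$ and $\rho$. Lemma \ref{concave} for $g=h(\theta)-\theta\cdot x$, together with \eqref{caps}, gives $r'\ell(r'\theta)\lesssim r\ell(r\theta)$ for $r'\geq r\geq1$. Combined with the monotonicity of $\ell$, this is \eqref{decay}.
\end{proof}

The functional in \eqref{E-def} is strictly convex, coercive and lower semicontinuous on $L^2(\Omega)$, so it has a unique minimizer $f_\lambda$. Theorem \ref{main} determines its error and its norm separately. It also determines
\[
M_\D(K,\epsilon)=\inf\{\|f\|_\D:~\|\one_K-f\|_{L^2(\Omega)}\leq\epsilon\}.
\]

\begin{corollary}\label{path}
Let $\D=\PP_k$ with $k\geq1$ or $\D=\F_s$ with $s>0$. There is $\gamma>0$, independent of $K\subset\Omega_0$, such that whenever $\epsilon^2:=W_s(\lambda)\leq\gamma|K|$,
\[
\|\one_K-f_\lambda\|_{L^2(\Omega)}\eqsim\epsilon,\qquad\|f_\lambda\|_\D\eqsim M_\D(K,\epsilon)\eqsim\epsilon^2/\lambda.
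\]
\end{corollary}
\begin{proof}
Write $E(\lambda)=E_\D(K,\lambda)\eqsim\epsilon^2$. By Theorem \ref{main}, \eqref{reverse} and \eqref{doubling}, there is a constant $T>1$ such that, provided $T\lambda\leq\lambda_K$,
\[
E(T\lambda)\geq2\max(E(\lambda),\epsilon^2),\qquad2E(\lambda)/T\leq E(\lambda/T)\leq\epsilon^2.
\]
The proviso holds for small $\gamma$, since otherwise $|K|=W_s(T\lambda)\lesssim T\gamma|K|$.

Using $f_\lambda$ as a competitor for $E(T\lambda)$ gives $\lambda\|f_\lambda\|_\D\geq E(\lambda)/T$. Using it for $E(\lambda/T)$ gives $\|\one_K-f_\lambda\|^2\geq E(\lambda)/T$. These two quantities sum to $E(\lambda)$, which proves the claims about $f_\lambda$. Any $f$ with error at most $\epsilon$ satisfies $\epsilon^2+T\lambda\|f\|_\D\geq2\epsilon^2$. On the other hand, $f_{\lambda/T}$ has error at most $\epsilon$ and norm at most $T\epsilon^2/\lambda$.
\end{proof}

\begin{corollary}\label{extremes}
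For the same dictionaries, fixed $K$ and small $\epsilon$,
\[
\epsilon^{-2s}\lesssim M_\D(K,\epsilon)\lesssim\epsilon^{-(d+2s-1)},
\]
where constants may now depend on $K$. The first order is attained by every polytope. The second is attained whenever $\partial K$ contains a $C^2$ patch of positive Gaussian curvature.
\end{corollary}
\begin{proof}
The function $W_s$ is continuous on $(0,\lambda_K)$ and tends to $0$ at $0$. By Corollary \ref{path}, it suffices to prove
\[
\lambda^{1/(s+1)}\lesssim W_s(\lambda)\lesssim\lambda^{2/(d+2s+1)}
\]
for small $\lambda$, and that these orders are attained in the stated cases. Splitting $U_s$ at $|\xi|=R$ and using Lemma \ref{transport}, we get
\[
U_s(\lambda)\lesssim\lambda^2R^{d+2s}+|\{\delta\leq C/R\}|\lesssim\lambda^2R^{d+2s}+R^{-1}.
\]
The choice $R=\lambda^{-2/(d+2s+1)}$ gives the upper bound.

By symmetry of $B_x$, the number $u(x)$ is at most twice the volume of any cap cut off by a hyperplane through $x$. Thus $u\lesssim\delta$ everywhere, and $u\lesssim\delta^{(d+1)/2}$ near an interior point of a curved patch. This gives the general lower bound and the assertion about curved bodies.

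Replacing $K$ by a convex subset can only decrease $u$ and $\delta$. By triangulation, the polytope case therefore reduces to a simplex. On the part where the barycentric coordinates satisfy $t_0\geq\dots\geq t_d$, we have $u\gtrsim t_1\cdots t_d$ and $\delta\gtrsim t_d$. Hence $u\delta^s\leq\lambda$ forces $t_d\lesssim(\lambda/(t_1\cdots t_{d-1}))^{1/(s+1)}$. Since $s>0$, integration gives $W_s(\lambda)\lesssim\lambda^{1/(s+1)}$.
\end{proof}

\section{Characterization of the Cost of a Margin}\label{sec-margin}

We now allow errors only in a layer along the boundary. Let $N_\D(K,\epsilon)$ be the infimum of $\|f\|_\D$ over all $f$ such that, almost everywhere, $f=0$ on $\Omega\setminus K$, $f\geq0$ on $K$, and $f\geq1$ on $\{x\in K:\delta(x)\geq\epsilon\}$. Define
\[
X_s(\epsilon)=\int_{\{\delta\geq\epsilon\}}\frac{dx}{u(x)\delta(x)^s}.
\]

\begin{theorem}\label{margin}
Suppose that $K\subset\Omega_0$ contains a ball of radius $\rho\leq1$, and let $0<\epsilon\leq\rho/6$. For $\D=\PP_k$ with $k\geq1$ and for $\D=\F_s$ with $s\geq0$,
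\[
N_\D(K,\epsilon)\eqsim X_s(\epsilon).
\]
For these dictionaries and also for $\PP_0$,
\begin{equation}\label{entropy-bounds}
\frac{\epsilon^{-s}X_0(\epsilon)}{\log(1/\epsilon)}\lesssim N_\D(K,\epsilon)\lesssim\epsilon^{-s}X_0(\epsilon).
\end{equation}
The constants depend on $K$ only through $\rho$.
\end{theorem}
\begin{proof}
Let $Y_s(\epsilon)=\int_{|\xi|\leq1/\epsilon}|\xi|^s\ell(\xi)d\xi$. Lemma \ref{elementary} gives $Y_s(\epsilon/T)\leq T^{d+s}Y_s(\epsilon)$ for $T\geq1$. We claim that for $\epsilon\leq\rho/2$ and $\D\neq\PP_0$,
\begin{equation}\label{chain}
X_s(\epsilon)\lesssim Y_s(\epsilon)\lesssim N_\D(K,\epsilon)\lesssim X_s(\epsilon/3).
\end{equation}

Let $J$ be the finite set of indices for which $M_j$ meets $\{\delta\geq\epsilon\}$. These regions lie in $\{\delta\geq\epsilon/3\}$. The function $\sum_{j\in J}\phi_j$ is admissible, and its norm is $\lesssim\sum_J\delta_j^{-s}\lesssim X_s(\epsilon/3)$. This proves the last inequality in \eqref{chain}, also for $\PP_0$. The first follows from Lemma \ref{good} and \eqref{jacobian}:
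\[
X_s(\epsilon)\lesssim\sum_{j\in J}\delta_j^{-s}\lesssim\sum_{j\in J}\int_{G_j}\frac{|\xi(x)|^s}{\ell(\xi(x))}dx\lesssim Y_s(\epsilon/C)\lesssim Y_s(\epsilon).
\]

For the middle inequality, let $f$ be admissible. The contraction with ratio $1-\epsilon/\rho$ about the center of the given ball maps $K$ into $\{\delta\geq\epsilon\}$, and moves each point by at most $(\epsilon/\rho)\diam K$. Hence
\[
Lf(\xi)\geq2^{-d}e^{-\diam K/\rho}\,\ell(\xi)\qquad(|\xi|\leq1/\epsilon).
\]
Since $\chi f=f$, Lemmas \ref{jensen} and \ref{tubes} give $\int_{|\xi|\leq1/\epsilon}\ell m\lesssim[m]_\D\|f\|_\D$ for every moderate $m\in L^2$. For $\F_0$, the choice $m=(1+\epsilon|\xi|)^{-d}$ proves the claim. For every one of our dictionaries, the weight $m=\epsilon\br\xi^{s+1}(1+\epsilon|\xi|)^{-s-d-2}$ has $[m]_\D\lesssim1$. It yields
\begin{equation}\label{shell}
\epsilon^{-s}S(1/\epsilon)\lesssim N_\D(K,\epsilon),\qquad S(R):=\int_{R/2\leq|\xi|\leq R}\ell(\xi)d\xi.
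\end{equation}
By Lemma \ref{elementary}, $S$ is nondecreasing. If $s>0$, summing over dyadic shells gives $Y_s(\epsilon)\lesssim\epsilon^{-s}S(1/\epsilon)$. This completes the proof of \eqref{chain}.

For $\epsilon\leq\rho/6$, two applications of \eqref{chain} give $X_s(\epsilon/3)\lesssim Y_s(\epsilon/3)\lesssim Y_s(3\epsilon)\lesssim X_s(\epsilon)$. The first assertion and the upper bound in \eqref{entropy-bounds} follow. Finally, $\ell\eqsim|K|$ on $B$, so $\int_B\ell\lesssim S(1)$. Thus $X_0(\epsilon)\lesssim Y_0(\epsilon)\lesssim\log(1/\epsilon)S(1/\epsilon)$, and \eqref{shell} gives the lower bound in \eqref{entropy-bounds}.
\end{proof}

The Hilbert metric of $K$ has the Finsler norm $\frac12(1/t_++1/t_-)$ at $(x,v)$, where $x\pm t_\pm v\in\partial K$. This lies between $\frac12\|v\|_x$ and $\|v\|_x$, so its Busemann volume element is comparable to $dx/u(x)$. The set $\{\delta\geq\epsilon\}$ lies between two concentric Hilbert balls with radii $\frac12\log(1/\epsilon)+O(1)$. Let $\mathrm{Ent}(K)=\limsup_{r\to\infty}r^{-1}\log\mathrm{Vol}(\text{ball of radius }r)$ be the upper volume entropy. Then \eqref{entropy-bounds} gives, for all $k\geq0$ and $s\geq0$,
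\[
\limsup_{\epsilon\to0}\frac{\log N_\D(K,\epsilon)}{\log(1/\epsilon)}=s+\frac12\mathrm{Ent}(K).
\]
Vernicos and Walsh \cite{VW} identified half the volume entropy with the flag-approximability of $K$, the growth exponent of the least number of flags of a polytope within Hausdorff distance $\epsilon$ of $K$. So, after the factor $\epsilon^{-s}$ is removed, the cost of a margin has the same exponent as the complexity of polytopal approximation.

\section{Characterization of the Size of $\widehat{\one_K}$}\label{sec-fourier}

Although $\ell$ and $|\widehat{\one_K}|$ are not pointwise comparable, they have comparable distribution functions.

\begin{theorem}\label{fourier}
There is $\gamma_d>0$ such that for every convex body $K\subset\R^d$ and $0<t\leq\gamma_d|K|$,
\[
\mu(t):=|\{\xi:|\widehat{\one_K}(\xi)|>t\}|\eqsim t^{-2}\,|\{x\in K:u(x)\leq t\}|,
\]
with constants depending only on $d$. In particular, for $1<p<2$ we have $\widehat{\one_K}\in L^p(\R^d)$ if and only if $\int_Ku(x)^{p-2}dx<\infty$.
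\end{theorem}
\begin{proof}
We first prove the upper bound, for all $t>0$. Write $\one_K=f_1+f_2$, where $f_1=\sum_{u_j\leq t}\phi_j$. By Plancherel's theorem and \eqref{doubling}, $\int|\hat f_1|^2\lesssim W_0(Ct)\lesssim W_0(t)$. By Lemma \ref{partition}, $\int|\hat\phi_j|^{1/2}\lesssim u_j^{-1/2}$. Using \eqref{doubling} again, we obtain
\[
\int|\hat f_2|^{1/2}\lesssim\sum_{u_j>t}u_j^{-1/2}\lesssim\sum_{i\geq0}(2^it)^{-3/2}W_0(C2^it)\lesssim t^{-3/2}W_0(t).
\]
Chebyshev's inequality now gives
\begin{equation}\label{mu-upper}
\mu(t)\lesssim t^{-2}W_0(t).
\end{equation}

For the lower bound, note that $\max u\gtrsim\ell(0)=|K|$. Choose $C\geq1$ with $u(x)\leq C\ell(\xi(x))$, put $C'=(2d)^dC$, and suppose that $C't\leq\max u$. By \eqref{reverse}, $W_0(C't)\geq2W_0(Ct)$. Hence \eqref{jacobian} gives
\begin{equation}\label{ell-lower}
|\{\ell>t\}|\gtrsim\int_{\{Ct<u\leq C't\}}u^{-2}dx\gtrsim t^{-2}W_0(t).
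\end{equation}

Let $T>1$ and split $|\widehat{\one_K}|=F_1+F_2+F_3$ according to whether its value is at most $t/T$, in $(t/T,Tt]$, or greater than $Tt$. From \eqref{mu-upper}, \eqref{reverse} and \eqref{doubling} we get
\begin{align*}
\int F_1^2&\leq2\int_0^{t/T}\tau\mu(\tau)d\tau\lesssim T^{-1/d}W_0(t),\\
\int F_2^{1/2}&\leq(Tt)^{1/2}\mu(t/T),\\
\int F_3^{1/2}&\lesssim\sum_{i\geq0}(2^iTt)^{1/2}\mu(2^iTt)\lesssim T^{-1/2}t^{-3/2}W_0(t).
\end{align*}
By Minkowski's inequality, the operator $\mathcal AG(\xi)=\int_0^\infty G(r\xi)\min(r,1/r)^{d+2}dr$ is bounded on $L^1(\R^d)$ and on $L^4(\R^d)$. Inequality \eqref{PJ} with $p=1/2$ says that $\ell^{1/2}\lesssim\sum_{i=1}^3\mathcal A(F_i^{1/2})$. Apply Chebyshev's inequality in $L^4$ to the first term and in $L^1$ to the other two. With \eqref{ell-lower}, this yields
\[
t^{-2}W_0(t)\lesssim\big(T^{-1/d}+T^{-1/2}\big)t^{-2}W_0(t)+T^{1/2}\mu(t/T).
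\]
For a sufficiently large $T=T(d)$, the first term on the right can be absorbed. We conclude that $\mu(t/T)\gtrsim t^{-2}W_0(t)\gtrsim(t/T)^{-2}W_0(t/T)$, which is the lower bound.

For the last assertion, both conditions are equivalent to the convergence of $\int_0t^{p-3}W_0(t)dt$ at $t=0$.
\end{proof}

\section{Conclusion}

For convex sets, the trade-off between accuracy and variation norm can be read off from the Macbeath regions, without reference to extensions or integral representations. It is the same for ReLU$^k$ networks, $k\geq1$, and for Fourier features of order $k$.

Three questions remain. For the Heaviside dictionary, Theorem \ref{main} gives the exact order when $W_0(\lambda)\eqsim\lambda^\alpha$ with $\alpha<1$, but it leaves a logarithm undetermined in general. Our constants depend on $d$, and we have not tracked this dependence. Finally, we have kept $K$ away from $\partial\Omega$. A formula for sets which reach the boundary would have to account for the intersection of $\Omega$ with a half-space, which is a single Heaviside neuron.

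\end{document}
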